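# GENERIC SEMISMOOTHNESS OF CONVEX HULL PROJECTIONS AND OF AN UNCONSTRAINED REFORMULATION OF PLAYER CONVEX GENERALIZED NASH EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unconstrained reformulation of a player convex generalized Nash equilibrium problem by Dreves, Kanzow, and Stein contains the projection onto the convex hull of the common feasible set. We ask how smooth this projection and the resulting objective function are. For $n\ge3$ variables, both fail to be piecewise continuously differentiable on an open set of data satisfying the Slater and constant rank conditions. For $C^\infty$ data they can even fail to be directionally differentiable. However, if the feasible set is cut out of a fixed compact semialgebraic set by constraints from an open and dense subset of $C^k$, $k=4(n+1)^2(n+2)$, then the projection is semismooth everywhere, with a positive order that does not depend on these constraints. For twice continuously differentiable costs, the objective function is then semismooth wherever the Slater condition holds. Finally, there are open sets of games on which the order is at most $6\cdot2^{-\sqrt{2n}}$. The positive results follow from a general theorem on Lipschitz solutions of semialgebraic systems in the derivatives of generic functions.

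**Key Words:** Generalized Nash equilibrium problem; player convex; convex hull; metric projection; semismoothness; $PC^1$ mapping; genericity; Kergin interpolation.

## 1 Introduction

In a generalized Nash equilibrium problem (GNEP), each of $N$ players chooses a block $x^\nu\in\mathbb R^{n_\nu}$ of a vector $x=(x^\nu,x^{-\nu})\in\mathbb R^n$ in order to solve
$$\min_{x^\nu}\ \theta_\nu(x^\nu,x^{-\nu})\quad\text{s.t.}\quad x^\nu\in X_\nu(x^{-\nu}):=\{x^\nu\mid g^\nu(x^\nu,x^{-\nu})\le0\}.$$
We put
$$\Omega(x):=X_1(x^{-1})\times\dots\times X_N(x^{-N}),\qquad W:=\{x\mid x\in\Omega(x)\},\qquad X:=\operatorname{conv}W.$$
All games in this paper satisfy the following conditions.

**Assumption 1.1** *(a) The functions $\theta_\nu$ and $g^\nu_i$ are twice continuously differentiable, and they are convex in $x^\nu$ (player convexity).*

*(b) The set $W$ is nonempty and compact, and $\Omega(x)\ne\emptyset$ for all $x\in X$.*

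Let $P$ be the Euclidean projection onto $X$, and fix $0<\alpha<\beta$ and $c>0$. With the regularized Nikaido-Isoda function
$$\Psi_\alpha(x,y):=\sum_{\nu=1}^N\big[\theta_\nu(x)-\theta_\nu(y^\nu,x^{-\nu})\big]-\frac\alpha2\|x-y\|^2,$$
Dreves, Kanzow, and Stein [9] define
$$\bar y_\alpha(x):=\operatorname*{argmax}_{y\in\Omega(P(x))}\Psi_\alpha(x,y),\qquad \bar V_{\alpha\beta}(x):=\Psi_\alpha(x,\bar y_\alpha(x))-\Psi_\beta(x,\bar y_\beta(x))+c\|x-P(x)\|^2.$$
They prove that $\bar V_{\alpha\beta}\ge0$ and that its zeros are exactly the equilibria. This extends the jointly convex case treated in [8].

The smoothness analysis in [9] uses that $P$ is piecewise continuously differentiable ($PC^1$). By [16], this is true for a set described by smooth convex inequalities satisfying the constant rank constraint qualification (CRCQ). In a player convex game, however, the constraints describe the possibly nonconvex set $W$, and its convex hull $X$ need not have such a description. We therefore ask how smooth $P$ and $\bar V_{\alpha\beta}$ are when $W$ is nonconvex. The answer has three parts.

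- The $PC^1$ property fails on an open set of data for every $n\ge3$. Directional differentiability fails for a $C^\infty$ game with $n=3$. The examples satisfy the hypotheses of [9, Theorem 4.4 and Corollary 4.5], so these two statements do not hold in the form given in that preprint.
- Suppose that $W$ is cut out of a fixed compact semialgebraic set by further constraints. For an open and dense set of such constraints of class $C^k$, $k=4(n+1)^2(n+2)$, the map $P$ is semismooth of one fixed order $\gamma>0$ at every point. Under the Slater condition, $\bar V_{\alpha\beta}$ is then semismooth, and no rank condition is needed.
- If $j\ge2$ and $n\ge j(j+1)/2$, there is an open set of games on which the order is at most $1/(2^j-1)$. In particular, strong semismoothness is not generic for $n\ge3$.

We now describe the closest earlier work. Shapiro [19] constructed a planar convex set whose projection is not directionally differentiable. First-order regularity of convex envelopes is studied in [13]. The singularities of convex hulls of generic manifolds have been classified in low dimensions [22, 18, 3]. Our proof does not use a classification.

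Bolte, Daniilidis, and Lewis [4] proved that locally Lipschitz maps definable in an o-minimal structure are semismooth, with some positive order in the semialgebraic case. Grigoriev [10] proved that the functions in a residual subset of $C^\infty$, restricted to a cube, generate o-minimal structures. Together, these results give semismoothness for a residual set of $C^\infty$ data. They do not give an open set, finite differentiability, or an order independent of the data, and Theorem 3.2 provides all three. Chen, Ma, and Sun [5] found slices of the semidefinite cone whose projections have arbitrarily small order. The small orders in Theorem 5.1 persist under all small $C^2$ perturbations of the constraints that produce them.

Section 2 fixes the notion of genericity and gives the counterexamples. Section 3 proves the general semismoothness theorem, and Section 4 applies it to $P$, $\bar y_\alpha$, and $\bar V_{\alpha\beta}$. Section 5 bounds the order from above. Section 6 contains some final remarks.

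**Notation:** A continuous map is $PC^1$ if it is locally a selection of finitely many $C^1$ maps. A locally Lipschitz map $F$ with Clarke Jacobian $\partial F$ is *semismooth* at $\bar x$ if it is directionally differentiable there and
$$\sup_{V\in\partial F(\bar x+h)}\|F(\bar x+h)-F(\bar x)-Vh\|=o(\|h\|),$$
see [15, 17]. It is *semismooth of order* $\gamma\in(0,1]$ if the right-hand side is $O(\|h\|^{1+\gamma})$, and *strongly semismooth* if $\gamma=1$. The estimate of order $\gamma$ alone implies directional differentiability and
$$F(\bar x+h)=F(\bar x)+F'(\bar x;h)+O(\|h\|^{1+\gamma}).\tag{1}$$
Indeed, for unit vectors $h$, the derivative of $t\mapsto(F(\bar x+th)-F(\bar x))/t$ is $O(t^{\gamma-1})$ almost everywhere. The *Slater condition* holds at $p$ if every $X_\nu(p^{-\nu})$ contains a point with $g^\nu<0$. Standard facts on semialgebraic sets are taken from [2, 7].

## 2 Failure of Piecewise Smoothness

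We divide the constraints of the game into two groups. The *fixed* constraints, for example bounds on the variables, are polynomial, and we assume that together they define a compact set $K$. The *free* constraints $g=(g_1,\dots,g_m)$ may be perturbed, and each of them is imposed on one or several players. Thus
$$W=\{x\in K\mid g(x)\le0\}.\tag{2}$$
Fix a cube $B=[-R,R]^n$ containing $K$ in its interior. Let $\mathcal C^k$ be the space $C^k(\mathbb R^n,\mathbb R^m)$, equipped with the $C^k$ seminorm on $B$.

**Definition 2.1** *A set $\mathcal G\subseteq\mathcal C^k$ is* generic *if it is open and if, for every $g\in\mathcal C^k$, we have $g+a\in\mathcal G$ for almost all polynomial maps $a$ of degree less than $k$.*

We use the same definition for the full data $(g,\theta)$.

**Remark 2.2** (a) By Fubini's theorem, it suffices to verify the second property for polynomials of any smaller degree. Hence generic sets remain generic when $k$ is increased. Finite intersections of generic sets are generic.

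(b) Generic sets are dense among player convex data. Let $\chi$ be a smooth, compactly supported function equal to $1$ on $B$. Adding $\varepsilon(\|x\|^2+\chi a)$ componentwise preserves player convexity if $a$ is small, and it gives a member of $\mathcal G$ for almost all such $a$. ◊

All our examples have two players, with $x=(z,s)\in\mathbb R^{n-1}\times\mathbb R$:
$$\begin{array}{lll}\text{Player 1:}&\min_z\ 0&\text{s.t. } z\in Q,\\ \text{Player 2:}&\min_s\ -Ms&\text{s.t. } f_i(z)\le s\ \ (i<m),\quad s\le\varphi(z).\end{array}\tag{3}$$
Here $Q$ is a polytope with nonempty interior, the functions $f_i$ and $\varphi$ are smooth, and $f:=\max_if_i<\varphi$ on $Q$. The fixed constraints are $z\in Q$ and a redundant bound $|s|\le R-1$, with $R$ large. We take $M>2\beta R$.

The gradients of the constraints with respect to the players' own variables are constant, so the CRCQ holds. Multiplying $f_i$ and $\varphi$ by a cut-off function equal to $1$ near $Q$ gives the uniform continuity required in [9].

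By the implicit function theorem, a small $C^2$ perturbation of the free constraints of (3) amounts, on $K$, to a small $C^2$ perturbation of $f_i$ and $\varphi$. We keep these names for the perturbed functions. Write $P=(P_z,P_s)$ and
$$u(x):=\varphi(P_z(x)).$$

**Lemma 2.3** *Consider the game (3), or a player convex game whose data $(g,\theta)$ are sufficiently close to it in $C^2$.*

*(a) Assumption 1.1 holds, and the Slater condition holds at every point of $X$.*

*(b) Let $\check f$ be the convex envelope of $f$ on $Q$. Near each point of the graph of $\check f$, the set $X$ coincides with the epigraph of $\check f$.*

*(c) Let $\bar x=(\bar z,\bar s)\in\operatorname{int}B$ with $u(\bar x)>\bar s$. If one of $P$, $\bar y_\alpha$, $\bar V_{\alpha\beta}$ is directionally differentiable at $\bar x$, is $PC^1$ near $\bar x$, or satisfies (1), then $u$ has the same property.*

**Proof.** We have $X\subseteq Q\times\mathbb R$ and $f<\varphi$ on $Q$, which gives (a). The set $X$ lies in the epigraph of $\check f$ and contains the graphs of $\check f$ and $\varphi$, which gives (b).

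Statement (c) is clear for $P$. For $x\in B$, the choice of $M$ makes the regularized cost of player 2 decreasing on his feasible interval. Hence $\bar y^2_\alpha(x)=\bar y^2_\beta(x)=u(x)$, which settles the case of $\bar y_\alpha$. It also gives
$$\bar V_{\alpha\beta}(x)=\tfrac{\beta-\alpha}2\,(u(x)-s)^2+v(x),$$
where $v$ consists of $c\operatorname{dist}(x,X)^2$ and the terms of player 1. These terms are maxima of strongly concave $C^2$ functions over the fixed convex set $Q$, so $\nabla v$ is locally Lipschitz. Near $\bar x$ we can solve for $u$ by taking a square root, and the claim follows. □

**Example 2.4** Let $n\ge3$, $z=(z_1,z')$, and
$$Q=\{z\mid\|z'\|_\infty\le z_1\le1\},\qquad f(z)=\|z'\|^2-nz_1^2,\qquad\varphi(z)=2+z_2.$$
The following argument applies to all data sufficiently close to these in $C^2$.

The function $f$ is concave on every segment of $Q$ that starts at $0$, and $\psi(\zeta):=f(1,\zeta)-f(0)$ is convex on $[-1,1]^{n-2}$. Hence $\check f(z)=f(0)+z_1\psi(z'/z_1)$. Near $\bar x:=(0,f(0))$, the set $X$ therefore coincides with $\bar x+T$, where $T$ is the closed convex cone
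$$T=\{(z,s)\mid\|z'\|_\infty\le z_1,\ s\ge z_1\psi(z'/z_1)\}.$$
Consequently $u'(\bar x;h)=\langle a,P_T(h)\rangle$, with $a=(\nabla\varphi(0),0)$ and $P_T$ the projection onto $T$. If $u$ were $PC^1$ near $\bar x$, this function of $h$ would be piecewise linear and would have only finitely many gradients.

Near $q=(1,0,\psi(0))$, the boundary of $T$ is a $C^2$ hypersurface. Let $v$ be its outer unit normal at $q$, let $\Pi$ be the projection onto its tangent space, and let $H\succeq0$ be its shape operator. For $t>0$, the gradient of $\langle a,P_T(\cdot)\rangle$ at $q+tv$ is $(I+tH)^{-1}\Pi a$. It takes infinitely many values if $H\Pi a\ne0$.

For the unperturbed data, $a$ is tangent and $\langle Ha,a\rangle=2/\sqrt{1+n^2}$. Thus $H\Pi a\ne0$ for all nearby data. By Lemma 2.3, none of $P$, $\bar y_\alpha$, $\bar V_{\alpha\beta}$ is $PC^1$ near $\bar x$. ◊

**Example 2.5** Let $n=3$, $Q=[-1,1]^2$, $\varphi(z)=4+z_2$, and
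$$f(z)=\big(z_2-e^{-1/z_1^2}\big)^2+e^{-2/z_1^2}\big(1+\tfrac12\sin z_1^{-2}\big),\qquad f(0,z_2)=z_2^2.$$
This function is of class $C^\infty$. With $v=e^{-1/z_1^2}$, we have $f=(z_2-v)^2+\chi(v)$, where $\chi(v)=v^2(1-\frac12\sin\ln v)$. Moreover,
$$\chi'(v)=v\sigma(v),\quad\sigma(v):=2-\sin\ln v-\tfrac12\cos\ln v,\qquad\chi''(v)=2-\tfrac12\sin\ln v-\tfrac32\cos\ln v>0.$$
Hence $F(y):=\min_{0\le v\le1/e}[(y-v)^2+\chi(v)]$ is convex.

The set $X$ is symmetric with respect to the plane $z_1=0$. On this plane, $P$ is therefore the projection onto the shadow of $X$, which is $\{(y,s)\mid|y|\le1,\ F(y)\le s\le4+y\}$. In particular, $\bar x=(0,0,-1)$ is projected to $0$.

For small $v>0$, put $y=v(1+\sigma(v)/2)$. Then $v$ attains the minimum defining $F(y)$, so $F'(y)=v\sigma(v)$ and $F(y)=O(v^2)$. It follows that $P(0,t,-1)=(0,y,F(y))$ for $t=y+(1+F(y))F'(y)$. Thus
$$\frac{u(0,t,-1)-u(\bar x)}t=\frac yt=\frac{2+\sigma(v)}{2+3\sigma(v)}+o(1)\qquad(v\downarrow0),$$
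and this has no limit. So none of $P$, $\bar y_\alpha$, $\bar V_{\alpha\beta}$ is directionally differentiable at $\bar x$. ◊

## 3 Semismoothness of Lipschitz Selections

This section does not involve games or convexity. Fix integers $l,r,d\ge1$. For $w=(w_1,\dots,w_l)\in(\mathbb R^n)^l$, let $J_g(w)$ be the vector consisting of the points $w_i$ and of all derivatives of $g$ of order less than $r$ at these points. Given a semialgebraic set $A$, define the point-to-set map
$$\Phi_g(x):=\{y\in\mathbb R^d\mid(x,y,J_g(w))\in A\text{ for some }w\in B^l\},\qquad x\in\mathbb R^n.\tag{4}$$
Optimality systems that involve finitely many auxiliary points and multipliers have this form. We put
$$\kappa:=nl+n+d+2,\qquad k:=2rl\kappa.$$

The points $w_i$ may collide. We handle this by interpolation, an idea used for multijets in [11] and, with Kergin interpolation, in [1]. For a list $a=(a_0,\dots,a_{\varrho-1})$ of not necessarily distinct nodes, the Kergin interpolant of $g$ is
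$$\Lambda[a]g\,(x):=\sum_{i=0}^{\varrho-1}\int_{\Sigma_i}D^ig(t_0a_0+\dots+t_ia_i)[x-a_0,\dots,x-a_{i-1}]\,dt,$$
where $\Sigma_i$ is the standard $i$-simplex with volume $1/i!$. It has the following properties [12, 14].

- (K1) It is a polynomial of degree less than $\varrho$ and does not depend on the order of the nodes. It equals $g$ if $g$ is such a polynomial.
- (K2) At a node of multiplicity $j$, its derivatives of order less than $j$ agree with those of $g$.
- (K3) If $a'$ is a sublist of $a$, then $\Lambda[a']\Lambda[a]=\Lambda[a']$.

The formula shows that $\Lambda[a]g$ is of class $C^{k-\varrho+1}$ in $a$ if $g\in\mathcal C^k$, and that it is polynomial in $(a,g)$ for polynomials $g$ of bounded degree.

Write $j*w$ for the list in which each $w_i$ occurs $j$ times, and put $q_g(w):=\Lambda[r*w]g$. By (K3),
$$q_g(w')-q_g(w)=\big(\Lambda[r*w']-\Lambda[r*w]\big)\,\Lambda[r*w,\,r*w']g.$$
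Letting $w'\to w$, we see that
$$q_g(w)\text{ and its derivative }q_g'(w)\text{ depend on }g\text{ only through }\Lambda[2r*w]g.\tag{5}$$

Let $\mathcal P$ be the space of polynomial maps of degree less than $rl$, and consider the semialgebraic set
$$\{(w,q,x,y)\mid w\in B^l,\ q\in\mathcal P,\ (x,y,J_q(w))\in A\}.$$
By cylindrical decomposition, it is a finite union of semialgebraic $C^\infty$ submanifolds $C$, each of which projects submersively onto a semialgebraic submanifold $C'$ of the $(w,q)$-space. For any $g\in\mathcal C^k$, put
$$M_C(g):=\{(w,x,y)\mid(w,q_g(w),x,y)\in C\}.$$
By (K2), the union of these sets is $\{(w,x,y)\mid w\in B^l,\ (x,y,J_g(w))\in A\}$. At a point of $M_C(g)$, define the linear space
$$T_C(g):=\{(\dot w,\dot x,\dot y)\mid(\dot w,q_g'(w)\dot w,\dot x,\dot y)\text{ is tangent to }C\}.$$

**Lemma 3.1** *For all $g$ in a generic set $\mathcal G_1\subseteq\mathcal C^k$, each $M_C(g)$ is a $C^{k-rl+1}$ manifold with tangent spaces $T_C(g)$. Almost every $x$ is a regular value of all the projections $M_C(g)\to\mathbb R^n$, $(w,x,y)\mapsto x$.*

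**Proof.** Choose a finite Whitney stratification of the $(w,q)$-space that is compatible with all $C'$. Let $\mathcal G_1$ consist of those $g$ for which $w\mapsto(w,q_g(w))$ is transversal to the strata at all points of $B^l$. This set is open, by compactness of $B^l$ and Whitney's condition (a).

For $a\in\mathcal P$, we have $q_{g+a}=q_g+a$, so $(w,a)\mapsto(w,q_{g+a}(w))$ is a diffeomorphism of class $C^{k-rl+1}$. Since $k-rl+1>nl+d$, the parametric transversality theorem gives $g+a\in\mathcal G_1$ for almost all $a\in\mathcal P$.

Let $g\in\mathcal G_1$. Then the above map is transversal to $C'$. As $C\to C'$ is a submersion, the map $(w,x,y)\mapsto(w,q_g(w),x,y)$ is transversal to $C$. This proves the first statement. The second is Sard's theorem, because $\dim M_C(g)-n\le nl+d$. □

**Theorem 3.2** *There are a number $\gamma>0$ and a generic set $\mathcal G\subseteq\mathcal C^k$ such that the following holds for all $g\in\mathcal G$. Let $U\subseteq\mathbb R^n$ and $O\subseteq\mathbb R^d$ be open, and suppose that $\Phi_g(x)\cap O$ is countable for almost all $x\in U$. Then every Lipschitz map $F:U\to O$ with $F(x)\in\Phi_g(x)$ on $U$ is semismooth of order $\gamma$ at every point of $U$.*

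**Proof.** For $g\in\mathcal C^k$, let $\Gamma(g)$ be the set of all $(w,x,y,V)$ such that, for some $C$,
$$(w,x,y)\in M_C(g)\qquad\text{and}\qquad\dot y=V\dot x\ \text{ for all }(\dot w,\dot x,\dot y)\in T_C(g).$$
For $b=(\bar x,\bar y,L)\in\mathbb R^{n+d+1}$ and $t>0$, put
$$\omega(g,b,t):=\sup\Big\{\frac{\|y-\bar y-V(x-\bar x)\|}{t}\ \Big|\ (w,x,y,V)\in\Gamma(g),\ \|x-\bar x\|=t,\ \|y-\bar y\|\le Lt,\ \|V\|\le L\Big\},$$
with $\sup\emptyset:=0$. The proof has four steps. Step 1 is a parametric form of the curve selection argument in [4]. The dimension count in Step 2 follows the pattern of generic finite determinacy theorems [21].

*Step 1: Polynomial data.* For polynomials $q$ of degree less than $k$, the function $\omega(q,b,t)$ is semialgebraic in $(q,b,t)$. Fix $q$ and $b$. We claim that $\omega(q,b,t)\to0$ as $t\downarrow0$.

Otherwise there are $\varepsilon>0$ and a semialgebraic curve $(w,x,y,V)(t)$ of points admissible in the supremum for which the quotient exceeds $\varepsilon$. For small $t$, this curve is $C^1$ and belongs to a single $C$, so $\dot y=V\dot x$. The bounded semialgebraic functions $(x-\bar x)/t$, $(y-\bar y)/t$, and $V$ have limits $\xi$, $\eta$, and $V_0$. The components of $\dot x$ and $\dot y$ have limits in $[-\infty,\infty]$, so l'Hôpital's rule gives $\dot x\to\xi$ and $\dot y\to\eta$. Hence $\eta=V_0\xi$, and the quotient tends to zero. This is a contradiction.

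Thus $\omega(q,b,\cdot)$ either vanishes near $0$ or is asymptotic to a multiple of $t^\vartheta$ with $\vartheta>0$. Let $D$ bound the degrees of finitely many polynomials that describe the graph of $\omega$. In the second case, one of these polynomials is nonzero as a polynomial in $(t,\omega)$ and vanishes along the graph for small $t$. Two of its monomials $t^i\omega^j$ must then have the same order in $t$, which gives $\vartheta\ge1/D$.

Put $\gamma:=1/(D+1)$ and
$$\rho(g,b):=\inf\big(\{1\}\cup\{t>0\mid\omega(g,b,t)>t^\gamma\}\big).$$
We have shown that $\rho(q,b)>0$ for all $b$ and all polynomials $q$ of degree less than $k$. On these arguments, $\rho$ is semialgebraic.

*Step 2: The generic set.* For $0\le j\le\kappa$, let $\mathcal Q_j$ be the space of polynomial maps of degree less than $2rlj$, and put $\Lambda_j(w):=\Lambda[2rj*w]$. Here $\mathcal Q_0=\{0\}$ and $\Lambda_0=0$. For $j\ge1$, call $q\in\mathcal Q_j$ *exceptional at level $j$* for $(w,b)$ if the restriction of $\rho(\cdot,b)$ to the affine space
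$$\{q'\in\mathcal Q_j\mid\Lambda_{j-1}(w)q'=\Lambda_{j-1}(w)q\}\tag{6}$$
is discontinuous at $q$.

The spaces (6) are the fibres of the linear surjection $\Lambda_{j-1}(w):\mathcal Q_j\to\mathcal Q_{j-1}$. In each of them, the discontinuities of a semialgebraic function form a set of codimension at least one. Fix $(w,b)$, and consider those $q\in\mathcal Q_\kappa$ for which $\Lambda_j(w)q$ is exceptional at level $j$ for every $j=1,\dots,\kappa$. By induction over $j$ and (K3), they form a set of codimension at least $\kappa$.

Let $E$ be the closure of the semialgebraic set of all $(w,q)\in B^l\times\mathcal Q_\kappa$ that have this property for some $b$. Then
$$\dim E\le nl+(n+d+1)+\dim\mathcal Q_\kappa-\kappa<\dim\mathcal Q_\kappa.$$
Define
$$\mathcal G_2:=\{g\in\mathcal C^k\mid(w,\Lambda_\kappa(w)g)\notin E\text{ for all }w\in B^l\}.$$
This set is open, since $E$ is closed and $B^l$ is compact. If $a\in\mathcal Q_\kappa$ and $g+a\notin\mathcal G_2$, then $a$ lies in the image of $E$ under the $C^1$ map $(w,q)\mapsto q-\Lambda_\kappa(w)g$. This image is a null set. Hence $\mathcal G_2$ is generic, and so is $\mathcal G:=\mathcal G_1\cap\mathcal G_2$.

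*Step 3: For $g\in\mathcal G_2$, we have $\rho(g,b)>0$ for all $b$.* Suppose that $\rho(g,b)=0$. Then there are $t_i\downarrow0$ and admissible points $(w^i,x^i,y^i,V^i)\in\Gamma(g)$ for which the quotient exceeds $t_i^\gamma$. We may assume that $w^i\to\bar w\in B^l$. Since $g\in\mathcal G_2$, there is a $j$ such that $\bar q:=\Lambda_j(\bar w)g$ is not exceptional at level $j$ for $(\bar w,b)$. Put
$$q^i:=\Lambda\big[2r(j-1)*\bar w,\ 2r*w^i\big]g\in\mathcal Q_j.$$
Then $q^i\to\bar q$. By (K3), all $q^i$ lie in the space (6) determined by $\bar w$ and $\bar q$. Hence $\rho(q^i,b)\to\rho(\bar q,b)$, and this limit is positive by Step 1.

On the other hand, (K3) also gives $\Lambda[2r*w^i]q^i=\Lambda[2r*w^i]g$. By (5), the point $(w^i,x^i,y^i,V^i)$ belongs to $\Gamma(q^i)$. Thus $\rho(q^i,b)\le t_i\to0$, a contradiction.

*Step 4: Conclusion.* Let $g\in\mathcal G$, and let $F$ be as in the theorem, with Lipschitz constant $L$. Consider the points of $M_C(g)$ with $(x,y)\in U\times O$ at which the projection to $x$ is a submersion. They are covered by countably many local parametrizations
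$$(x,\eta)\mapsto(w(x,\eta),x,y(x,\eta)),$$
each defined on a product of balls and satisfying $(x,y)\in U\times O$.

For almost every $x$, the image of $y(x,\cdot)$ is connected and countable, hence a single point. By continuity, $y(x,\eta)=G(x)$ with a $C^1$ map $G$. So $\dot y=G'(x)\dot x$ on $T_C(g)$. Moreover, $F'=G'$ almost everywhere on the set $\{F=G\}$. Together with Lemma 3.1, this shows that for almost every $x\in U$ there is a $w$ with $(w,x,F(x),F'(x))\in\Gamma(g)$.

Let $\bar x\in U$ and $b=(\bar x,F(\bar x),L)$. By Step 3,
$$\|F(x)-F(\bar x)-F'(x)(x-\bar x)\|\le\|x-\bar x\|^{1+\gamma}$$
for almost all $x$ near $\bar x$. The sets $\partial F(x)h$ do not change if a null set is ignored in the definition of $\partial F$ [6, Proposition 2.6.4]. Taking limits and convex combinations therefore gives the same estimate for all $x$ near $\bar x$ and all $V\in\partial F(x)$. □

## 4 Smoothness Properties of the Projection and the Reformulation

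We first treat the projection. The result does not use player convexity.

**Theorem 4.1** *Let $K\subseteq B$ be compact and semialgebraic, and let $k=4(n+1)^2(n+2)$. There are $\gamma>0$ and a generic set $\mathcal G\subseteq\mathcal C^k$ such that, for every $g\in\mathcal G$ for which the set $W$ in (2) is nonempty, the projection onto $\operatorname{conv}W$ is semismooth of order $\gamma$ at every point of $\mathbb R^n$.*

**Proof.** Fix a finite semialgebraic Whitney stratification of $K$. We first require that, for each stratum $S$ and each nonempty $I\subseteq\{1,\dots,m\}$, zero is a regular value of $g_I|_S$. This condition is open by compactness and Whitney's condition (a). By Sard's theorem, it holds after almost every constant shift of $g$. Hence it is generic.

Put $l=n+1$. For a list $\tau=(S_i,I_i)_{i=1}^l$ of strata and index sets, let $\Phi^\tau_g(x)$ be the set of all $p$ for which there are $w_i\in S_i$ with $g(w_i)\le0$, $g_{I_i}(w_i)=0$, and
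$$\begin{gathered}p\in\operatorname{conv}\{w_1,\dots,w_l\},\qquad\langle x-p,w_i-p\rangle=0,\\ x-p\in(T_{w_i}S_i)^\perp+\operatorname{span}\{\nabla g_j(w_i)\mid j\in I_i\}\end{gathered}\tag{7}$$
for all $i$. Each $\Phi_g^\tau$, and also their union $\Phi_g$, has the form (4) with $r=2$ and $d=n$. These values give the stated $k$. Note that $\Phi_g(x)\subseteq X$.

We have $P(x)\in\Phi_g(x)$. Indeed, by Carathéodory's theorem, $P(x)$ is a convex combination with positive weights of $l$ points $w_i\in W$, which need not be distinct. Each $w_i$ maximizes $\langle x-P(x),\cdot\rangle$ over $W$. Let $S_i$ be its stratum and $I_i$ its active set. Then $w_i$ is a local maximizer on the manifold $S_i\cap\{g_{I_i}=0\}$, and (7) follows.

Next we show that, for generic $g$, the set $\Phi_g(x)$ is countable for almost all $x$. Apply Lemma 3.1 to each $\tau$, and let $(\dot w,\dot x,\dot p)$ be tangent to one of the resulting manifolds. Then $\dot w_i$ is tangent to $S_i$ and orthogonal to $\nabla g_j(w_i)$ for $j\in I_i$. Hence $\langle x-p,\dot w_i\rangle=0$. Differentiating the equation in (7) gives
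$$\langle\dot x-\dot p,\,w_i-p\rangle=\langle x-p,\dot p\rangle\qquad(i=1,\dots,l).$$
Averaging with weights that represent $p$ yields $\langle x-p,\dot p\rangle=0$. So $\psi:=\frac12\|x-p\|^2$ has the differential $\langle x-p,\dot x\rangle$ on the manifold.

In a local parametrization by $(x,\eta)$ as in Step 4 above, $\psi$ is therefore independent of $\eta$, and so is $p=x-\nabla_x\psi$. Countably many such parametrizations cover all points lying over regular values $x$. This proves countability. Theorem 3.2, applied to $F=P$, completes the proof. □

We now return to the game, with fixed and free constraints as in Section 2.

**Theorem 4.2** *Let Assumption 1.1 hold.*

*(a) Suppose that $g$ belongs to the generic set of Theorem 4.1 and that the Slater condition holds at $P(\bar x)$. Then $\bar V_{\alpha\beta}$ is Lipschitz continuous and semismooth near $\bar x$.*

*(b) Let $l=n+4N+2$ and $k=4l(nl+3n+2)$. There are $\gamma>0$ and a generic set of $C^k$ data $(g,\theta)$ for which the following holds. Let $\bar x\in\operatorname{int}B$, and let $\bar y_\alpha(x),\bar y_\beta(x)\in B$ for $x$ near $\bar x$. Suppose that, for all $p\in X$ near $P(\bar x)$, each $X_\nu(p^{-\nu})$ contains a Slater point or is a singleton. Then each of the maps $\bar y_\alpha$ and $\bar V_{\alpha\beta}$ is semismooth of order $\gamma$ at $\bar x$, provided that it is Lipschitz continuous near $\bar x$.*

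**Proof.** (a) Put $h(p,y):=(g^\nu(y^\nu,p^{-\nu}))_\nu$ and
$$v_\alpha(x,p):=\max_{h(p,y)\le0}\Psi_\alpha(x,y),\qquad d_\alpha(x,p,\mu):=\max_y\big[\Psi_\alpha(x,y)-\mu^Th(p,y)\big]\quad(\mu\ge0).$$
By strong concavity, the maximizer in $d_\alpha$ is unique and continuous. Hence $d_\alpha$ and $\nabla_{(x,p)}d_\alpha$ are continuous.

There are $\hat y$ and $\varepsilon>0$ with $h_i(p,\hat y)\le-\varepsilon$ for all $i$ and all $p$ near $P(\bar x)$. Thus $v_\alpha=\min_{\mu\ge0}d_\alpha$ by duality. Since $d_\alpha(x,p,\mu)\ge\Psi_\alpha(x,\hat y)+\varepsilon\|\mu\|_1$, the minimum can locally be restricted to a fixed compact set of $\mu$.

A minimum over a compact parameter set of functions whose values and gradients are jointly continuous is locally Lipschitz and semismooth [15, Theorem 2]. Compositions of semismooth functions are semismooth [15, Theorem 5]. The claim now follows from Theorem 4.1 and
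$$\bar V_{\alpha\beta}(x)=v_\alpha(x,P(x))-v_\beta(x,P(x))+c\|x-P(x)\|^2.$$

(b) Let $\Phi_g$ be the map from the proof of Theorem 4.1. For $x\in B$, let $\hat\Phi(x)$ consist of all $(p,v)$ with $p\in\Phi_g(x)$ and
$$v=\Psi_\alpha(x,y_\alpha)-\Psi_\beta(x,y_\beta)+c\|x-p\|^2.$$
Here $y_\alpha,y_\beta\in B$ are such that, for $\delta\in\{\alpha,\beta\}$ and all $\nu$, the block $y_\delta^\nu$ is a Fritz John point of
$$\min_{y^\nu}\ \theta_\nu(y^\nu,x^{-\nu})+\tfrac\delta2\|y^\nu-x^\nu\|^2\quad\text{s.t.}\quad g^\nu(y^\nu,p^{-\nu})\le0.$$
These conditions are semialgebraic in the values and first derivatives of $(g,\theta)$ at the $l$ points $w_i$, $x$, $(y^\nu_\delta,x^{-\nu})$, and $(y_\delta^\nu,p^{-\nu})$, all of which lie in $B$. So $\hat\Phi$ has the form (4). For generic $g$, we have $(P(x),\bar V_{\alpha\beta}(x))\in\hat\Phi(x)$ near $\bar x$.

Let $O'$ be a small open neighbourhood of $P(\bar x)$. For $p\in X\cap O'$, each of the above problems has exactly one Fritz John point. This is trivial for a singleton. If there is a Slater point, every Fritz John point is a KKT point and hence the unique solution. Therefore $\hat\Phi(x)\cap(O'\times\mathbb R)$ is countable whenever $\Phi_g(x)$ is, and Theorem 3.2 applies to $(P,\bar V_{\alpha\beta})$.

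For $\bar y_\alpha$, use the pairs $(p,y_\alpha)$ in place of $(p,v)$. In both cases $r=2$ and $d\le2n$, so the stated $k$ suffices. □

By part (a), the Lipschitz hypothesis on $\bar V_{\alpha\beta}$ in part (b) is automatic if the Slater condition holds at $P(\bar x)$. The order in part (b) depends only on the fixed part of the problem, including $B$, $\alpha$, $\beta$, and $c$.

## 5 The Order of Semismoothness

We now show that the generic order must decrease quickly with the dimension. The mechanism is repeated squaring, as in Sturm's example for semidefinite systems [20] and in [5]. The point of the construction is that it survives perturbations. For $j=2$, it consists of an edge of $W$ whose tangent line meets a second edge, a configuration known from convex hulls of space curves [18].

**Theorem 5.1** *Let $j\ge2$ and $n\ge j(j+1)/2$. There is a game of the form (3) with the following property. For all player convex data $(g,\theta)$ in a $C^2$ neighbourhood of it, there is a point of $W$ at which none of $P$, $\bar y_\alpha$, $\bar V_{\alpha\beta}$ is semismooth of an order greater than $1/(2^j-1)$.*

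**Proof.** *Step 1: Construction of $W$.* Write $z=(\xi,\eta)\in\mathbb R^{n-j}\times\mathbb R^{j-1}$ and $s=\eta_j$. Since $n-j\ge j(j-1)/2$, we can label some of the coordinates of $\xi$ as $\xi_{il}$, $1\le i<l\le j$. Let $e_l$ be the unit vector belonging to $\eta_l$, with $e_0:=0$, and let $b_i$ be the one belonging to $\xi_{ij}$. Put
$$q_l(\xi):=\sum_{i<l}\xi_{ij}\xi_{il}\quad(l<j),\qquad q_j(\xi):=\tfrac12\|\xi\|^2,$$
and define points and manifolds by
$$w_0:=0,\quad S_0:=\{(\xi,q(\xi))\},\qquad w_i:=b_i+e_{i-1},\quad S_i:=\{w_i+t_ie_i+t_i^2e_j\}\quad(1\le i<j).$$

Near the $z$-component of each $w_i$, we prescribe the constraint functions as
$$h+\zeta_1,\quad h+\zeta_2,\quad\dots,\quad h-\textstyle\sum_l\zeta_l.$$
For $i=0$, we take $h=q_j(\xi)$ and $\zeta_l=\eta_l-q_l(\xi)$, $l<j$. For $i\ge1$, we take $h=\eta_i^2$, and the $\zeta_l$ are the $n-2$ coordinates of $x-w_i$ other than $\eta_i$ and $s$. If necessary, we complete the list to $n-1$ functions by the constant $-1$. Blending these lists with the constant $1$, by cut-off functions with disjoint supports, gives smooth functions $f_1,\dots,f_{n-1}$. Their maximum is nonnegative and vanishes only at the $z$-components of the $w_i$. Let $Q=[-2,2]^{n-1}$, and let $\varphi$ be a large constant for the moment.

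The points $w_i$ are the only maximizers of $-s$ over $W$. At $w_i$, the active gradients are linearly independent and the multipliers are positive. The active constraints locally define $S_i$, and the maximum on $S_i$ is nondegenerate.

Now perturb the data slightly in $C^2$. The manifolds $S_i$ change slightly in $C^2$, and we keep their names. Every linear function close to $-s$ attains its maximum over $W$ near one of the $w_i$. The multipliers remain positive there, so the maximizer lies on $S_i$.

*Step 2: A stable chain of tangencies.* For points $w_i\in S_i$ near the original ones, put $T_i:=T_{w_i}S_i$, $L_i:=T_0+\dots+T_i$, and $L_{-1}:=\{0\}$. We claim that these points can be chosen such that
$$w_i-w_0\in L_{i-1}\setminus L_{i-2}\qquad(1\le i<j).\tag{8}$$
The original points satisfy (8), and the exclusion of $L_{i-2}$ is an open condition.

The space $L_{i-1}$ is complementary to $\operatorname{span}\{e_i,\dots,e_j\}$. So the inclusion in (8) says that the $j-i+1$ components of $w_i-w_0$ in this span vanish. Take the parameters $\xi_{il}$ of $w_0$ and $t_i$ of $w_i$ as unknowns, and set the other coordinates of $\xi$ to zero. This gives a square system. For the unperturbed data, its linearization at zero is
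$$t_i=0,\qquad\xi_{il}=0\ \ (i<l<j),\qquad\xi_{ij}+2t_{i-1}=0\qquad(1\le i<j),$$
with $t_0:=0$. Here we used that the derivative of $q_l$ in the direction $b_i$ is $\xi_{il}$ for $l>i$ and zero for $l\le i$. The linearization is nonsingular. By degree theory, the perturbed system has a solution near zero. From now on, $w_i$ denotes this solution.

The space $L_{j-1}$ is a hyperplane. Let $v$ be its unit normal close to $-e_j$. Then $\langle v,w_i-w_0\rangle=0$, and $w_i$ is a critical point of $\langle v,\cdot\rangle$ on $S_i$, hence a nondegenerate local maximizer.

Let $\Pi_i$ be the projection onto $T_i$. For $w\in S_i$ near $w_i$ and small $\delta$, we obtain
$$\langle v+\delta,w-w_i\rangle\le-c_0\|w-w_i\|^2+\|\Pi_i\delta\|\,\|w-w_i\|\le C\|\Pi_i\delta\|^2$$
with constants $c_0,C>0$. By Step 1, it follows that
$$\max_{w\in X}\langle v+\delta,w-w_0\rangle\le\max_{0\le i<j}\big[\langle\delta,w_i-w_0\rangle+C\|\Pi_i\delta\|^2\big].\tag{9}$$

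Taking $\delta=0$ shows that $v$ is an outer normal of $X$ at $w_0$. Let $v'$ be any outer normal there. Then $v'\perp T_0$. If $v'\perp L_{i-1}$, then $w_i$ also maximizes $\langle v',\cdot\rangle$ by (8), and so $v'\perp T_i$. By induction, $v'\perp L_{j-1}$. Since $X$ has interior points, its normal cone at $w_0$ is the ray spanned by $v$.

*Step 3: A lower bound for the distance.* Put $a_i:=w_i-w_0$ for $1\le i<j$, and choose $a_j\in L_{j-1}\setminus L_{j-2}$. By (8), there are vectors $d_1,\dots,d_j$ with $d_i\perp L_{i-2}$, $\langle d_i,a_i\rangle=1$, and $\langle d_i,a_l\rangle=0$ for $l\ne i$.

Let $C_0:=\sum_i\|d_i\|$ and $C_1:=CC_0^2$. For small $t>0$, define
$$\varepsilon_j:=t,\qquad\varepsilon_i:=C_1\varepsilon_{i+1}^2,\qquad\delta:=-\sum_{i=1}^j\varepsilon_id_i.$$
Since $d_l\perp T_i$ for $l\ge i+2$, we have $\|\Pi_i\delta\|\le C_0\varepsilon_{i+1}$. So the terms with $i\ge1$ in (9) are at most $-\varepsilon_i+C_1\varepsilon_{i+1}^2=0$. The term with $i=0$ is at most $C_1\varepsilon_1^2=C_2t^{2^j}$, with a constant $C_2>0$.

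Take $h:=-2C_2t^{2^j-1}a_j$. Then $\langle v+\delta,h\rangle=2C_2t^{2^j}$, and therefore
$$\operatorname{dist}(w_0+h,X)\ge\frac{C_2t^{2^j}}{\|v+\delta\|}\ge c_1\|h\|^{1+1/(2^j-1)}\tag{10}$$
for some $c_1>0$. Thus the tangent cone of $X$ at $w_0$ is a half-space, and (10) holds for all small $h$ on a ray in its boundary.

*Step 4: The game.* We now add $z_1$ to all $f_i$ and to $\varphi$, and use the resulting functions in (3). This applies a linear shear to $X$, which preserves the conclusion of Step 3. The unit normal $v=(v_z,v_s)$ at $w_0=(z_0,s_0)$ now satisfies $\langle\nabla\varphi(z_0),v_z\rangle\ne0$, because this number is close to $1/\sqrt2$.

The derivative $P'(w_0;\cdot)$ is the projection onto the tangent cone, so $P'(w_0;h)=h$ on the above ray. Moreover,
$$P(w_0+h)=w_0+h-\operatorname{dist}(w_0+h,X)\,v_h,$$
where $v_h$ is an outer unit normal of $X$ at $P(w_0+h)$. The normal cone at $w_0$ is a ray, so $v_h\to v$ as $h\to0$. Hence
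$$u(w_0+h)-u(w_0)-u'(w_0;h)=-\operatorname{dist}(w_0+h,X)\big(\langle\nabla\varphi(z_0),v_z\rangle+o(1)\big)+O(\|h\|^2).$$
By (10), the function $u$ violates (1) for every $\gamma>1/(2^j-1)$. Lemma 2.3 (c) completes the proof. □

Every neighbourhood as in Theorem 5.1 meets the generic sets of Section 4. The largest admissible $j$ satisfies $j>\sqrt{2n}-\frac32$, which gives the following consequence.

**Corollary 5.2** *For every $n\ge3$, there is a choice of the fixed part of the problem for which every order $\gamma$ that is valid in Theorem 4.1 or in Theorem 4.2 (b) satisfies*
$$\gamma\le\min\big\{\tfrac13,\ 6\cdot2^{-\sqrt{2n}}\big\}.$$

## 6 Final Remarks

Passing from a nonconvex feasible set to its convex hull can destroy piecewise smoothness, and for $n\ge3$ small perturbations of the constraints do not always restore it. For generic, sufficiently smooth constraints on a compact semialgebraic set, the projection is nevertheless semismooth of a uniform positive order. Under the Slater condition, the unconstrained reformulation is then semismooth as well. Example 2.5 shows that genericity cannot be replaced by $C^\infty$ smoothness, and Theorem 5.1 shows that strong semismoothness cannot be expected.

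We have not determined the best generic order: our lower bound is positive but not explicit, while the upper bound is that of Corollary 5.2. We also do not claim that the degree of differentiability $k=O(n^3)$ is optimal.
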